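\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Game-theoretic distributed learning of heterogeneous graphical models: unique equilibria on block graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative models with different architectures can learn jointly by exchanging synthetic data. Schlesinger and Flach formulated this as a game and stated that it has a unique, stable Nash equilibrium for all exponential families. We show that this statement fails on every communication network with a cycle. We then determine the largest class of graph structures that contains the trees and for which uniqueness always holds. It is the class of block graphs. If each local model is a discrete graphical model on its own block graph, the equilibrium is unique for arbitrarily small fractions of real data, and some models may have no data at all. It is globally stable under natural gradient ascent, and it is reached almost surely by an asynchronous sampling algorithm. Best responses converge at an explicit geometric rate. The proof extends the learning map to complex probability tables and applies the Schwarz lemma. Conversely, one model on any other graph, combined with six tree models, can have several equilibria.
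\end{abstract}

\section{Introduction}

Federated Learning \cite{McMahan} trains several {\em local models} jointly while their data stay private. Most methods exchange parameters, which ties the local architectures to each other. Schlesinger and Flach \cite{SF} proposed to exchange samples instead. Each model maximizes its likelihood on a mixture of its own data and of data generated by the others, and this defines a game. Their main theorem states that the game has a unique, asymptotically stable Nash equilibrium whenever the local models are exponential families. They infer that stochastic gradient ascent converges, and they leave open the cases of models without private data and of time-varying mixing weights.

The theorem does not hold in this generality. Its proof passes to a dual game with coupled constraints and invokes \cite{Rosen}. Rosen's uniqueness result for coupled constraints concerns normalized equilibria, in which all players share the constraints and have proportional multipliers. In the dual game, however, each moment constraint binds only one player. We show that this gap cannot be closed, and ask which models can be combined safely.

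A related line of work studies retraining on synthetic data. Local stability for a single model is analyzed in \cite{Bertrand}, and interacting linear regression models in \cite{Vu}. The closest results to ours are \cite{Zhang} and \cite{Wei}. The former proves uniqueness and convergence for two coupled models if the fraction of real data is large enough. The latter treats arbitrary networks, assumes that a fixed point exists, and proves its local stability if a matrix of amplification factors has spectral radius below one. Both thus need a bound on the strength of the coupling. No such bound is needed if every model reproduces its training distribution exactly, because the equilibrium equations are then linear \cite[Sec.~II]{SF}. We obtain global results without a coupling bound for models that are different and misspecified, so that the equations are nonlinear.

Our proof uses three known ideas. A holomorphic map of a bounded domain strictly into itself has a unique fixed point \cite{EH}; this was applied to matrix equations in \cite{HRS}. Maximal correlation is a singular value of a normalized probability table \cite{Witsenhausen}. Adaptive learning converges if iterated elimination of strategies leaves a single profile \cite{MR}. The new observation is that mixing and refitting act holomorphically on a ball defined by maximal correlation.

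We prove the following results:
\begin{itemize}
\item For arbitrary exponential families, uniqueness is guaranteed exactly on acyclic networks. Otherwise it can fail on a space of three points, even if all players have the same data (Theorem~\ref{T1}).
\item For models on block graphs, which may differ from player to player, the equilibrium is unique and globally attracting (Theorem~\ref{T2}). This is our main result. It allows players without data, convergent time-varying weights, delays and sampling noise.
\item No further graph can be added to this class (Theorem~\ref{T3}). Moreover, the natural gradient cannot be replaced by the plain gradient, even for two trees (Proposition~\ref{P2}).
\end{itemize}

Section~\ref{sec:game} recalls the game and treats general exponential families. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:sharp} shows its sharpness. Section~\ref{sec:ext} discusses the assumptions and what remains open.

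\section{Game-theoretic view}\label{sec:game}

Let $X$ be a finite set. Player $i=1,\ldots,N$ has a data distribution $\pi_i$ on $X$ and chooses a distribution $p_i$ from an exponential family $\cE_i=\{p\propto\exp\langle\phi_i,\theta_i\rangle\}$. Given weights $\alpha_{ij}\ge0$ with $\sum_j\alpha_{ij}=1$, the utilities of \cite{SF} are
\begin{equation}\label{eq:utility}
L_i=\sum_x q_i(x)\log p_i(x),\qquad q_i=\alpha_{ii}\pi_i+\sum_{j\ne i}\alpha_{ij}p_j .
\end{equation}
Let $B$ be the matrix $(\alpha_{ij})$ with its diagonal set to zero, and let $\rho(B)$ be its spectral radius. The {\em network} has an arc $i\to j$ whenever $B_{ij}>0$. We count equilibria as tuples of distributions.

We use the following standard facts \cite[Ch.~9]{BN}. For every distribution $q$, the closure $\bar\cE_i$ contains exactly one distribution $\Pi_iq$ with the same mean of $\phi_i$ as $q$. It is the unique maximizer of $\sum_x q(x)\log p(x)$ over $\bar\cE_i$, and it depends continuously on $q$. It belongs to $\cE_i$, i.e.~it is strictly positive, if and only if some strictly positive distribution has this mean. On such means it depends smoothly on the mean. Hence the Nash equilibria are the strictly positive solutions of
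\begin{equation}\label{eq:nash}
p_i=\Pi_i q_i\qquad\forall i .
\end{equation}

We first show that no positive amount of feedback is harmless for all families.

\begin{theorem}\label{T1}
Fix weights with $\alpha_{ii}>0$ for all $i$. If the network is acyclic, the game has a unique equilibrium for all exponential families and all strictly positive data. Otherwise, there are one-parameter families on a three-point space and strictly positive data $\pi_1=\dots=\pi_N$ for which it has at least three equilibria.
\end{theorem}

\begin{proof}
On an acyclic network, \eqref{eq:nash} is solved player by player. Suppose now that player $1$ lies on a directed cycle. Let $X=\{0,1,2\}$, $\phi_1=(0,1,M)$ with $M\ge3$, and $\phi_j=\phi=(0,1,2)$ for $j\ne1$. All players have the data $(1-2\varepsilon,\varepsilon,\varepsilon)$. Write $p_1\propto(1,z,z^M)$ with $z>0$, and $u(z)=\E_{p_1}\phi$.

For given $z$, the equations \eqref{eq:nash} of the players $j\ne1$ are linear in the means $\mu_j=\E_{p_j}\phi$. Their unique solution is
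\[
\mu_j=3\varepsilon(1-c_j)+c_ju(z),\qquad\text{where}\quad c_j=\alpha_{j1}+\sum_{l\ne1,j}\alpha_{jl}c_l .
\]
Here $c_j\in[0,1)$ is the probability that the killed random walk with matrix $B$ reaches $1$ from $j$. Because of the cycle, $\alpha_{1j}c_j>0$ for some $j$.

Let $h(\mu)$ be the probability of the state $2$ under the member of the $\phi$-family with mean $\mu$. This function is continuous, increasing, positive for $\mu>0$, and $O(\mu^2)$ as $\mu\to0$. The equilibria correspond to the zeros of
\[
g_\varepsilon(z)=\alpha_{11}(M+1)\varepsilon+\sum_{j\ne1}\alpha_{1j}\bigl[\mu_j+(M-2)h(\mu_j)\bigr]-\frac{z+Mz^M}{1+z+z^M}.
\]
At $z=1/2$ the last fraction is below $1$ and $u\ge1/4$ for all $M$. We can therefore fix $M$ with $g_0(1/2)>0$. As $z\to0$ we have $g_0(z)=-(1-\sum_{j\neq 1}\alpha_{1j}c_j)z+O(z^2)$, so $g_0(z_0)<0$ for some $z_0\in(0,1/2)$. Both signs persist for small $\varepsilon>0$. For such $\varepsilon$, the function $g_\varepsilon$ is positive near $0$, and $\limsup_{z\to\infty}g_\varepsilon(z)\le\alpha_{11}((M+1)\varepsilon-M)<0$. It has at least three zeros.
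\end{proof}

\section{Heterogeneous graphical models}\label{sec:main}

By Theorem~\ref{T1}, a guarantee for networks with feedback has to use the structure of the models. Let $x=(x^v)_{v\in V}$ be a finite collection of variables with finite alphabets of size at least two. We write $p^U$ for the marginal of $p$ on $U\subset V$. For a graph $G$ on $V$ and an order $k\ge2$, let $\cE(G,k)$ be the exponential family of all distributions
\[
p(x)\propto\exp\sum_U f_U(x^U),
\]
where $U$ runs over the cliques of $G$ with at most $k$ vertices and the functions $f_U$ are arbitrary. The projection onto this family preserves the marginals on these cliques.

A {\em block graph} is a graph in which every $2$-connected subgraph lies in a clique. Equivalently, it has no induced cycle of length at least four and no induced diamond, i.e.~four-cycle with one chord \cite{BM}. Its maximal cliques are called blocks. The corresponding families include independent variables, Markov chains in any order, all tree models, fully connected Boltzmann machines of any order without hidden units, and the unrestricted model. Every $p\in\cE(G,k)$ has the global Markov property for $G$. On a block graph it satisfies
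\begin{equation}\label{eq:product}
p(x)=\prod_{\text{blocks }C}p^C(x^C)\Big/\prod_{v\in V}p^v(x^v)^{b_v-1},
\end{equation}
where $b_v$ is the number of blocks containing $v$ \cite[Ch.~3--4]{Lauritzen}.

We call player $i$ an {\em anchor} if $\alpha_{ii}>0$ and its own maximum likelihood estimate exists, i.e.~$\Pi_i\pi_i\in\cE_i$. The other players may have arbitrary data or none. Our only assumption on weights and data is:
\begin{equation}\label{eq:A}
\text{every player is an anchor or has a directed path to an anchor.}\tag{A}
\end{equation}

\begin{algorithm}[ht]
\caption{\label{alg}Asynchronous learning from exchanged samples.}
\begin{minipage}{0.92\textwidth}
Start with arbitrary models $p_i^{(0)}$ and set $\bar q_i^{(0)}=p_i^{(0)}$. In round $t$, each player $i$ does the following:
\begin{enumerate}
\item Draw $n_i^{(t)}$ independent samples from $\alpha_{ii}^{(t)}\pi_i+\sum_{j\ne i}\alpha_{ij}^{(t)}p_j^{(\tau_{ij}(t))}$, where $\tau_{ij}(t)\le t$. Let $\hat q_i^{(t)}$ be their empirical distribution.
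\item Set $\bar q_i^{(t+1)}=(1-\eta_i^{(t)})\bar q_i^{(t)}+\eta_i^{(t)}\hat q_i^{(t)}$, where $\eta_i^{(t)}\in[0,1]$.
\item Fit $p_i^{(t+1)}\approx\Pi_i\bar q_i^{(t+1)}$.
\end{enumerate}
\end{minipage}
\end{algorithm}

In Algorithm~\ref{alg}, a player needs to store only the mean of $\phi_i$ under $\bar q_i$. The step $\eta=0$ means that the player is idle, and $\eta=1$ means a complete refit. Batch sizes, steps, delays and weights follow an arbitrary deterministic schedule.

We also need the maximal correlation, which we define for complex tables. Let $P$ be a complex matrix whose row and column sums are probability vectors $a$ and $b$. Let $\varrho(P)$ be the smallest nonnegative constant such that
\begin{equation}\label{eq:rho}
2\,\bigl|f^\top(P-ab^\top)g\bigr|\le\varrho(P)\,(\Var_af+\Var_bg)
\end{equation}
for all complex vectors $f,g$, where $\Var_af=\sum_y a(y)|f(y)-a^\top f|^2$. The left side does not change when constants are added to $f$ and $g$. Hence, for $a,b>0$, $\varrho(P)$ is the spectral norm of
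\[
Z(P)=\diag(a)^{-1/2}(P-ab^\top)\diag(b)^{-1/2}.
\]
By the Cauchy--Schwarz inequality, $\varrho(P)\le1$ for probability tables, and $\varrho(P)<1$ for strictly positive ones.

\begin{theorem}\label{T2}
Let $\cE_i=\cE(G_i,k_i)$ with arbitrary block graphs $G_i$ on $V$ and orders $k_i\ge2$, and assume \eqref{eq:A}.
\begin{enumerate}
\item[(a)] The game has exactly one Nash equilibrium $p^*$. It is the only profile that survives iterated removal of strategies which are not a best response to any belief about the other players.
\item[(b)] Algorithm~\ref{alg} converges to $p^*$ almost surely if $\alpha^{(t)}\to\alpha$, $\tau_{ij}(t)\to\infty$, the fitting errors $\|p_i^{(t)}-\Pi_i\bar q_i^{(t)}\|_1$ tend to zero almost surely, and
\[
\sum_t\eta_i^{(t)}=\infty,\qquad\sum_t(\eta_i^{(t)})^2/n_i^{(t)}<\infty\qquad\forall i .
\]
\item[(c)] For all learning rates $\eta_i>0$, $p^*$ is globally asymptotically stable under natural gradient ascent \cite{Amari}, i.e.~under the flow $\frac{d}{dt}\E_{p_i}\phi_i=\eta_i(\E_{q_i}\phi_i-\E_{p_i}\phi_i)$.
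\item[(d)] There is an $r<1$ such that simultaneous best responses $p_i^{(t+1)}=\Pi_iq_i^{(t)}$ satisfy $\limsup_t\|p_i^{(t)}-p_i^*\|_1^{1/t}\le r$ from every starting point. If all players are anchors, one can take
\begin{equation}\label{eq:rate}
r=1-\underline\alpha\,\omega\,(1-\bar\varrho),\qquad
\underline\alpha=\min_i\alpha_{ii},\quad
\omega=\min_{i,j,v,y}\frac{\pi_i^v(y)}{\pi_j^v(y)},\quad
\bar\varrho=\max_{i,\ uv\in G_i}\varrho(\pi_i^{uv}).
\end{equation}
\end{enumerate}
\end{theorem}

Here and below, an empty maximum is zero. The bound \eqref{eq:rate} depends on the size of the problem only through the three displayed quantities.

\subsection{Three lemmas}

The main difficulty lies in the pairwise marginals. An edge of one graph can correspond to a long path in another, and perturbations along this path add up. A direct Lipschitz estimate therefore loses a factor equal to the path length. We avoid derivatives and bound only the {\em range} of the learning map, but on complex tables.

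\begin{lemma}\label{L1}
Let $P=\sum_lw_lP_l$ be a convex combination of complex tables with margins $(a_l,b_l)$ and $\varrho(P_l)\le1$. Let $(a,b)$ be the margins of $P$. If $w_1a_1\ge\kappa a$ and $w_1b_1\ge\kappa b$ for some $\kappa\ge0$, then $\varrho(P)\le1-\kappa(1-\varrho(P_1))$.
\end{lemma}

\begin{proof}
We have the decompositions
\begin{align*}
f^\top(P-ab^\top)g&=\sum_lw_l\bigl[f^\top(P_l-a_lb_l^\top)g+(a_l^\top f-a^\top f)(b_l^\top g-b^\top g)\bigr],\\
\Var_af&=\sum_lw_l\bigl[\Var_{a_l}f+|a_l^\top f-a^\top f|^2\bigr],
\end{align*}
and likewise for $g$. Applying \eqref{eq:rho} and $2|yy'|\le|y|^2+|y'|^2$ term by term gives
\[
2\bigl|f^\top(P-ab^\top)g\bigr|\le\Var_af+\Var_bg-w_1(1-\varrho(P_1))(\Var_{a_1}f+\Var_{b_1}g).
\]
Finally, $w_1\Var_{a_1}f=\min_c\sum_yw_1a_1(y)|f(y)-c|^2\ge\kappa\Var_af$, and the same holds for $g$.
\end{proof}

The next lemma is a version of the Earle--Hamilton theorem \cite{EH} that tolerates convex combinations between the iterations.

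\begin{lemma}\label{L2}
Let $\cZ=\prod_i\cZ_i$ be a finite product of finite-dimensional complex normed spaces, with the maximum norm and closed unit ball $\BB$. Let $F\colon\cZ\to\cZ$ be a polynomial map with $F(\BB)\subset r\BB$, where $0<r<1$. Then there are sets $A^0=\BB,A^1,A^2,\ldots$, each a product of convex subsets of the $\cZ_i$, such that $F(A^n)\subset A^{n+1}$ and $A^n$ has diameter at most $2r^n$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of polynomial curves $\gamma\colon\mathbb C\to\cZ$ with $\gamma(\zeta)\in\BB$ for $|\zeta|\le1$. The operator $(T\gamma)(\zeta)=(\zeta/r)F(\gamma(\zeta))$ maps $\mathcal P$ into itself. If $\gamma\equiv\gamma'$ modulo $\zeta^n$, then $T\gamma\equiv T\gamma'$ modulo $\zeta^{n+1}$. Put
\[
A^n=\{\gamma(r)\,:\,\gamma\in\mathcal P,\ \gamma\equiv T^n0\ \text{ modulo }\zeta^n\}.
\]
The conditions on $\gamma$ are convex and apply to each factor separately. Constant curves show that $A^0=\BB$. The identity $F(\gamma(r))=(T\gamma)(r)$ gives $F(A^n)\subset A^{n+1}$. For two curves in the definition of $A^n$, the polynomial $(\gamma-\gamma')/\zeta^n$ has norm at most $2$ on the unit circle. The maximum principle yields $\|\gamma(r)-\gamma'(r)\|\le2r^n$.
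\end{proof}

The third lemma shows that perturbations no longer add up once the pairwise marginals are fixed.

\begin{lemma}\label{L3}
Let $G$ be a block graph, $p,p'\in\cE(G,k)$, and let $U\subset V$ have $m$ elements. The marginal $p^U$ is determined by the marginals of $p$ on cliques with at most $m$ vertices. If $m\ge3$ and $p,p'$ agree on all cliques with fewer than $m$ vertices, then
\[
\|p^U-p'^U\|_1\le\max\{\|p^C-p'^C\|_1\,:\,C\text{ a clique of }G,\ |C|=m\}.
\]
\end{lemma}

\begin{proof}
A vertex outside $U$ that lies in only one block can be summed out of \eqref{eq:product}. This leaves the same formula for the graph without this vertex. Repeating the step, we reach an induced subgraph $H$ in which every vertex outside $U$ is a cut vertex.

Let $C$ be a block of $H$. Deleting its edges splits its component into $|C|$ branches, one for each $w\in C$. In each branch, a vertex farthest from $w$ is not a cut vertex of $H$ and thus belongs to $U$. Hence $|C|\le m$, which proves the first assertion.

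For the second assertion, note that $p^U=p'^U$ if all blocks of $H$ have fewer than $m$ vertices. Otherwise let $|C|=m$. The branch of each $w\in C$ then contains exactly one vertex $u(w)$ of $U$. By the Markov property, $p^U$ is the image of $p^C$ under the product of the kernels $p(x^{u(w)}\mid x^w)$, with the identity kernel if $u(w)=w$. These kernels are the same for $p$ and $p'$, by the first assertion applied to pairs. A Markov kernel does not increase $\ell_1$ distances.
\end{proof}

\subsection{Sets of strategies that reproduce themselves}

For a tuple $S=(S_1,\ldots,S_N)$ of nonempty sets of distributions, define
\[
Q_i(S)=\alpha_{ii}\pi_i+\sum_{j\ne i}\alpha_{ij}\conv S_j,\qquad\Gamma_i(S)=\Pi_i\,Q_i(S).
\]
Since $L_i$ is affine in the other strategies, $\Gamma_i(S)$ is the set of best responses to beliefs supported on $S$. The following statement strengthens uniqueness, and the convergence results will follow from it.

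\begin{proposition}\label{P1}
Under the assumptions of Theorem~\ref{T2}, if $S_i\subset\Gamma_i(S)$ for all $i$, then each $S_i$ consists of a single, strictly positive distribution.
\end{proposition}

\begin{proof}
If $i$ is an anchor, we can replace $\pi_i$ by $\Pi_i\pi_i>0$ in $Q_i(S)$ without changing the projections, so $S_i\subset\cE_i$. If $B_{ij}>0$ and $S_j\subset\cE_j$, then all members of $Q_i(S)$ are strictly positive, so again $S_i\subset\cE_i$. By \eqref{eq:A} this covers all players. Assumption \eqref{eq:A} also implies that the random walk with matrix $B$ is killed almost surely. Thus $\rho(B)<1$, and
\begin{equation}\label{eq:zero}
0\le d\le Bd\quad\Longrightarrow\quad d=0 .
\end{equation}

{\em Step 1: single variables.} Fix $v$, and let $d_i$ be the $\ell_1$ diameter of $\{p^v:p\in S_i\}$. Projections preserve this marginal, and convex hulls preserve diameters. Hence $d\le Bd$ and $d=0$. The common marginals $a_{iv}>0$ satisfy
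\begin{equation}\label{eq:sites}
a_{iv}=\alpha_{ii}\pi_i^v+\sum_{j\ne i}\alpha_{ij}a_{jv}.
\end{equation}

{\em Step 2: pairs.} Let $\cZ_i$ be the space of families $z_i=(z_i^{uv})_{uv\in G_i}$ of complex matrices with
\[
z_i^{vu}=(z_i^{uv})^\top,\qquad \sqrt{a_{iu}}^{\,\top}z_i^{uv}=0,\qquad z_i^{uv}\sqrt{a_{iv}}=0 .
\]
Let $\|z_i\|$ be the largest spectral norm in the family. Each $p\in S_i$ gives a point $z_i(p)=(Z(p^{uv}))_{uv\in G_i}$ of norm at most one. Denote the set of these points by $Y_i$.

For arbitrary $u\ne v$, let $W_j^{uv}(z_j)$ be the product of the matrices of $z_j$ along the shortest path from $u$ to $v$ in $G_j$, or zero if there is no path. Put
\[
P_j^{uv}(z_j)=a_{ju}a_{jv}^\top+\diag(a_{ju})^{1/2}\,W_j^{uv}(z_j)\,\diag(a_{jv})^{1/2}.
\]
This table has margins $(a_{ju},a_{jv})$. Since the spectral norm is submultiplicative,
\begin{equation}\label{eq:path}
\varrho(P_j^{uv}(z_j))\le\|z_j\|\qquad\text{whenever }\|z_j\|\le1 .
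\end{equation}
In a block graph, each inner vertex of a shortest path separates its predecessors from its successors. Under $p\in S_j$, the variables along the path thus form a Markov chain, and their normalized tables $\sqrt{a_{ju}}\sqrt{a_{jv}}^{\,\top}+Z(p^{uv})$ multiply. The cross terms in this product vanish. Therefore $p^{uv}=P_j^{uv}(z_j(p))$ for all $u\ne v$.

Define a map $F$ on $\prod_i\cZ_i$ by
\begin{equation}\label{eq:F}
F_i^{uv}(z)=Z\Bigl(\alpha_{ii}\pi_i^{uv}+\sum_{j\ne i}\alpha_{ij}P_j^{uv}(z_j)\Bigr),\qquad uv\in G_i .
\end{equation}
By \eqref{eq:sites}, the table in brackets has margins $(a_{iu},a_{iv})$ for every $z$. On tables with fixed margins $Z$ is affine, so $F$ is polynomial. Since $\Pi_i$ preserves the edge marginals of $G_i$, the hypothesis gives
\begin{equation}\label{eq:Y}
Y_i\subset\conv F_i(Y),\qquad Y=\textstyle\prod_jY_j .
\end{equation}

We now choose numbers $0<s_i<R_i<1$ by induction on the distance from $i$ to the anchors. Let $\|z_l\|\le1$ for all $l$, so that every table mixed in \eqref{eq:F} has $\varrho\le1$.
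\begin{itemize}
\item[--] If $i$ is an anchor, then $\pi_i^{uv}=(\Pi_i\pi_i)^{uv}>0$ on the edges of $G_i$. Lemma~\ref{L1} with $P_1=\pi_i^{uv}$ gives a constant $s_i<1$ with $\|F_i(z)\|\le s_i$.
\item[--] Otherwise take $j$ closer to the anchors with $B_{ij}>0$. Lemma~\ref{L1} with $P_1=P_j^{uv}(z_j)$, together with \eqref{eq:path}, gives a constant $s_i<1$ with $\|F_i(z)\|\le s_i$ whenever also $\|z_j\|\le R_j$.
\end{itemize}
In both cases pick any $R_i\in(s_i,1)$. By \eqref{eq:Y}, the same induction shows that $Y_i$ lies in the ball of radius $s_i$.

Lemma~\ref{L2} now applies with the norms $\|z_i\|/R_i$ and with $r_0=\max_is_i/R_i$ in place of $r$. We have $Y\subset A^0$. If $Y\subset A^n$, then $Y\subset A^{n+1}$ by \eqref{eq:Y}, because $A^{n+1}$ is a product of convex sets. Thus $Y$ is a single point, and all edge marginals of $G_i$ are constant on $S_i$.

{\em Step 3: larger cliques.} Let $m\ge3$. Suppose that, for every $j$, the marginals on cliques of $G_j$ with fewer than $m$ vertices are constant on $S_j$. Let $d_j$ be the largest $\ell_1$ diameter of $\{p^C:p\in S_j\}$ over the cliques $C$ of $G_j$ with $m$ vertices. If $k_i<m$, then $S_i$ is already a singleton and $d_i=0$. If $k_i\ge m$, then $\Pi_i$ preserves the marginals on these cliques, and Lemma~\ref{L3} gives $d_i\le\sum_jB_{ij}d_j$. So $d=0$ by \eqref{eq:zero}. Induction on $m$ completes the proof.
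\end{proof}

\subsection{Uniqueness and convergence}

\begin{proof}[Proof of Theorem~\ref{T2}]
We use one limit argument three times, following the idea of \cite{MR}. Let $K_i(T)$ be nonempty compact sets of distributions that decrease in $T$, let $S_i=\bigcap_TK_i(T)$, and suppose that
\begin{equation}\label{eq:tail}
S_i\subset\Gamma_i(K(T))\qquad\forall i,T .
\end{equation}
Then $K_i(T)\to S_i$ in the Hausdorff distance. Since $\Pi_i$ is uniformly continuous, $\Gamma_i(K(T))$ tends to the compact set $\Gamma_i(S)$. Hence $S_i\subset\Gamma_i(S)$. By Proposition~\ref{P1}, $K(T)$ shrinks to a single strictly positive solution of \eqref{eq:nash}.

(a) Let $K_i(0)=\bar\cE_i$ and $K_i(T+1)=\Gamma_i(K(T))$. These are the sets of iterated removal. They are compact, they decrease because $\Gamma$ is monotone, and they satisfy \eqref{eq:tail}. So they shrink to an equilibrium $p^*$. Every equilibrium belongs to all of them and thus equals $p^*$.

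(b) Fix $i$ and drop this index. Write $\hat q^{(t)}=q^{(t)}+\xi^{(t)}+o(1)$. Here $q^{(t)}$ is the sampled mixture with $\alpha$ in place of $\alpha^{(t)}$, and $\xi^{(t)}$ is a martingale difference with $\E\|\xi^{(t)}\|_2^2\le1/n^{(t)}$. The martingale $\sum_t\eta^{(t)}\xi^{(t)}$ is bounded in $L^2$. Almost surely, its tails $e^{(t)}=\sum_{s\ge t}\eta^{(s)}\xi^{(s)}$ therefore exist and tend to zero. We argue on this event. The vectors $y^{(t)}=\bar q^{(t)}+e^{(t)}$ satisfy
\[
y^{(t+1)}=(1-\eta^{(t)})y^{(t)}+\eta^{(t)}\bigl(q^{(t)}+e^{(t)}+o(1)\bigr).
\]
Let $K_j(T)$ be the closure of $\{p_j^{(t)}:t\ge T\}$. For fixed $T$ and large $t$, the mixture $q^{(t)}$ lies in the compact convex set $Q_i(K(T))$. The distance $D_t$ from $y^{(t)}$ to this set then obeys $D_{t+1}\le(1-\eta^{(t)})D_t+\eta^{(t)}o(1)$. As $\sum_t\eta^{(t)}=\infty$, we get $D_t\to0$. Hence all limit points of $p_i^{(t)}$ lie in $\Gamma_i(K(T))$, which is \eqref{eq:tail}.

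(c) Variation of constants gives
\[
p_i(t)=\Pi_i\Bigl[e^{-\eta_it}p_i(0)+\int_0^t\eta_ie^{-\eta_i(t-s)}q_i(s)\,ds\Bigr].
\]
In particular, a solution stays in a compact subset of $\prod_i\cE_i$ on bounded time intervals and exists for all $t\ge0$. Let $K_i(T)$ be the closure of the set of values $p_i(t)$, $t\ge T$, over {\em all} initial conditions. For $t\ge T$, the bracket is within $\ell_1$ distance $2e^{-\eta_i(t-T)}$ of $Q_i(K(T))$. So \eqref{eq:tail} holds, and the flow converges to $p^*$ uniformly in the initial condition. Together with continuous dependence on bounded time intervals, this also gives Lyapunov stability.

(d) The iterates lie in the sets used in (a), so they converge. It remains to bound the spectral radius of the Jacobian $J$ of the best response map at $p^*$, since it bounds the asymptotic rate.

Fix a reference value for each variable. As coordinates on $\cE_i$ we take the probabilities $p^U(y)$, where $U$ is a clique with $1\le|U|\le k_i$ and $y$ contains no reference value. We call $|U|$ the order of the coordinate. By the first part of Lemma~\ref{L3}, output coordinates of order $m$ depend only on input coordinates of order at most $m$. Thus $J$ is block triangular. Its diagonal block $J_m$ is obtained by freezing the lower orders at their equilibrium values.

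For $m\ne2$, measure a change in the order-$m$ coordinates of player $j$ by the norm $d_j$, the largest $\ell_1$ change of a marginal on a clique with $m$ vertices. As in Steps 1 and 3, the best responses change by at most $Bd$. Hence $\rho(J_m)\le\rho(B)$. For $m=2$, the map is $F$ from \eqref{eq:F}, up to an affine change of coordinates. Its fixed point $z^*$ is interior to $\BB$, and Lemma~\ref{L2} gives $\|F^n(z)-z^*\|\le2r_0^n$ on $\BB$. Cauchy's estimate yields $\|DF(z^*)^n\|=O(r_0^n)$. Consequently $\rho(J)\le\max\{\rho(B),r_0\}<1$.

Finally, let all players be anchors, and let $r$ be given by \eqref{eq:rate}. If $r=0$, then $B=0$ and the claim is trivial. By \eqref{eq:sites}, each $a_{iv}$ is a convex combination of the $\pi_j^v$, so $\pi_i^v\ge\omega a_{iv}$. Lemma~\ref{L1} with $\kappa=\underline\alpha\omega$ gives $\|F_i(z)\|\le r$ whenever all $\|z_l\|\le1$. We may thus use $R_i=1$ and $r_0=r$ above. Since $\rho(B)\le1-\underline\alpha\le r$, the claim follows.
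\end{proof}

\section{Counterexamples}\label{sec:sharp}

\subsection{Other graphs}

We show next that every graph excluded by Theorem~\ref{T2} can destroy uniqueness.

\begin{theorem}\label{T3}
Let $G$ be a graph on $V$ that is not a block graph, and let $k\ge2$. There is a game with seven players, strictly positive data and all $\alpha_{ii}>0$ that has at least two Nash equilibria, and in which one player uses $\cE(G,k)$ and the other six use trees on $V$.
\end{theorem}

\begin{corollary}
Fix the alphabets and a class of graphs on $V$ that contains all trees. All games with graphs from this class that satisfy \eqref{eq:A} have a unique equilibrium if and only if the class consists of block graphs.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{T3}]
The tree models will act as linear amplifiers in a loop, and the model on $G$ will supply the nonlinearity.

{\em Step 1: reduction.} The graph $G$ has an induced subgraph $H$ that is a cycle of length at least four or a diamond. Label its vertices in cyclic order as $1,2,3,w_1,\ldots,w_l,4$, where $l\ge0$. For the diamond, $l=0$ and the chord is $24$.

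It suffices to construct the game on $H$ with variables in $\{\pm1\}$. Indeed, split the alphabet of each vertex of $H$ into two nonempty parts. Lift a distribution of signs by drawing each variable independently and uniformly from the part indicated by its sign, and the variables outside $H$ uniformly from their alphabets. Extend the trees to $V$ arbitrarily. The lift is linear and injective, maps the small families into the large ones, and preserves strict positivity and equality of clique marginals. It therefore maps equilibria to equilibria.

All distributions below are invariant under $x\mapsto-x$. By their uniqueness, the projections preserve this symmetry. Write $t_{uv}(p)=p(x^u\ne x^v)$ for the {\em disagreements}; they satisfy the triangle inequality. For a vertex set $W$, let $\nu_W$ be uniform on the two configurations that have one sign on $W$ and the other sign elsewhere. Put $e_W=\nu_W-\nu_\emptyset$. With $\upsilon$ the uniform distribution and $\delta>0$ small, let $\pi^0=(1-\delta^3)\nu_\emptyset+\delta^3\upsilon$. All asymptotics refer to $\delta\to0$.

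{\em Step 2: an amplifier made of two trees.} Fix a nonempty set $W$, distinct vertices $u,v\notin W$, a vertex $w\in W$ and a gain $\lambda>0$. Take a tree on $W$ and a tree on its complement that contains the edge $uv$. The first player joins them by the edge $wu$, and the second by $wv$. Each gives weight $1-\delta$ to its partner, $\lambda\delta^2$ to a source model $s$, and $\delta-\lambda\delta^2$ to the data $\pi^0$. Assume that all disagreements of $s$ are $O(\delta)$.

Put $\sigma=(1-\lambda\delta)\pi^0+\lambda\delta s$. Its disagreements are $O(\delta^2)$, and $h:=t_{uv}(\sigma)=\lambda\delta\,t_{uv}(s)+O(\delta^3)$. In a symmetric tree model the edges disagree independently. The equations \eqref{eq:nash} of the two players therefore hold if each common edge has the same disagreement as under $\sigma$, and the disagreements $\tau,\tau'$ of the joining edges satisfy
\[
\tau=\delta\,t_{wu}(\sigma)+(1-\delta)\bigl(h+(1-2h)\tau'\bigr),\qquad
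\tau'=\delta\,t_{wv}(\sigma)+(1-\delta)\bigl(h+(1-2h)\tau\bigr).
\]
This linear system has a unique solution. It lies in $(0,1)^2$, depends continuously on $s$, and satisfies
\[
\tau=\frac{(1-\delta)h+O(\delta^3)}{1-(1-\delta)(1-2h)}=\lambda\,t_{uv}(s)+O(\delta^2).
\]
All other edges have disagreement $O(\delta^2)$. The model of the first player, which we call the output, is thus
\begin{equation}\label{eq:amp}
\nu_\emptyset+\lambda\,t_{uv}(s)\,e_W+O(\delta^2).
\end{equation}

{\em Step 3: the loop.} We use one player with the family $\cE(H,k)$ and projection $\Pi$, and three amplifiers. The first amplifier has the $H$-player as its source, with $uv=13$, $W=\{4\}$ and $\lambda=1.53$. The other two have the output of the first as their source, with $uv=34$, $\lambda=1$, and $W=\{1\}$ and $W=\{1,2\}$ respectively. The $H$-player gives weight $1/3$ to each of these two outputs and to its data $\pi^0+3\delta e_{\{2,3\}}$.

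Suppose that the $H$-player plays $\Pi q$, with disagreements $O(\delta)$, and that the amplifiers respond as in Step 2. By \eqref{eq:amp}, its training mixture is
\begin{equation}\label{eq:Psi}
\Psi(q)=\nu_\emptyset+\delta e_{\{2,3\}}+0.51\,t_{13}(\Pi q)\,(e_{\{1\}}+e_{\{1,2\}})+O(\delta^2),
\end{equation}
and $\Psi(q)\ge\delta^3\upsilon/3$. Distinct fixed points of the continuous map $\Psi$ give distinct equilibria.

Put $q_\xi=\nu_\emptyset+\delta(e_{\{2,3\}}+\xi e_{\{1\}}+\xi e_{\{1,2\}})$. Every symmetric distribution can be written uniquely as $q_\xi+y$, where $y$ is symmetric, has total mass zero and vanishes on the support of $\nu_{\{1\}}$. Let $\mathcal R$ be the set of such $y$ with $\|y\|_1\le\delta^{3/2}$ and $y\ge\delta^3\upsilon/3$ outside the common support of the $q_\xi$, $\xi\in[1/4,100]$. For small $\delta$, this set is nonempty, compact and convex, and $q_\xi+y>0$ for $(\xi,y)\in[1/4,100]\times\mathcal R$.

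{\em Step 4: the response of the $H$-player.} Let $p=\Pi(q_\xi+y)$ for such $(\xi,y)$. In this step we measure probabilities in units of $\delta$. Numerical equalities and inequalities hold up to $o(1)$, uniformly in $(\xi,y)$. The edge marginals are preserved, and the edges of the path $w_1,\ldots,w_l,4$ have disagreement $0$. Therefore
\[
t_{12}=\xi+1,\qquad t_{23}=\xi,\qquad t_{34}=1,\qquad t_{14}=2\xi ,
\]
and all disagreements of $p$ are bounded. The triangle inequality gives
\begin{equation}\label{eq:lower}
t_{13}\ge\max\{1,\,2\xi-1\}.
\end{equation}

We need an upper bound at $\xi=9$. Let $m_W$ be the probability that the signs split $\{1,2,3,4\}$ into $W$ and its complement. Then
\begin{align*}
10=t_{12}&=m_1+m_2+m_{23}+m_{13}, & 9=t_{23}&=m_2+m_3+m_{12}+m_{13},\\
1=t_{34}&=m_3+m_4+m_{23}+m_{13}, & 18=t_{14}&=m_1+m_4+m_{12}+m_{13},
\end{align*}
and $t_{13}=m_1+m_3+m_{12}+m_{23}$. Forming $t_{13}-t_{14}+t_{34}$ and $t_{12}+t_{23}+t_{34}-t_{14}$, we find
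\[
t_{13}=17+2(m_3+m_{23}),\qquad m_2+m_3+m_{23}+m_{13}=1 .
\]
It follows that $m_2\le1$, $m_4\le1$, $m_1\ge9$ and $m_{12}\ge8$. The vertices $2,4$ separate $1$ from $3$. Conditioning on $(x^2,x^4)=(1,-1)$ thus gives $m_{12}m_{23}=m_2m_4\le1$, so $m_{23}\le1/8$. If $H$ is a cycle, then $1,3$ also separate $2$ from $4$. This gives $m_1m_3=m_{12}m_{23}\le1$, so $m_3\le1/9$. If $H$ is the diamond, then $t_{24}=10$ and $2(m_3+m_{13})=t_{23}+t_{34}-t_{24}=0$. In both cases,
\begin{equation}\label{eq:upper}
t_{13}\le17+\tfrac14+\tfrac29<17.5\qquad\text{at }\xi=9 .
\end{equation}

{\em Step 5: two fixed points.} Write $\Psi(q_\xi+y)=q_{\xi'}+y'$. By \eqref{eq:Psi}, we have $\xi'=0.51\,t_{13}(p)/\delta+O(\delta)$ and $\|y'\|_1=O(\delta^2)$, uniformly in $(\xi,y)$. For small $\delta$ this gives $y'\in\mathcal R$. By \eqref{eq:lower} and \eqref{eq:upper}, it also gives, for all $y\in\mathcal R$,
\[
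\xi'>\xi\ \text{ at }\xi=\tfrac14,\qquad\xi'<\xi\ \text{ at }\xi=9,\qquad\xi'>\xi\ \text{ at }\xi=100 .
\]
Let $[\,\cdot\,]_I$ denote the nearest point of an interval $I$. Apply Brouwer's theorem on $I\times\mathcal R$ to $(\xi,y)\mapsto([\xi']_I,y')$ for $I=[1/4,9]$, and to $(\xi,y)\mapsto([2\xi-\xi']_I,y')$ for $I=[9,100]$. The three inequalities exclude fixed points at the ends of $I$. Each fixed point therefore satisfies $\xi'=\xi$ and $y'=y$. Hence $\Psi$ has one fixed point with $\xi<9$ and another with $\xi>9$.
\end{proof}

\subsection{Plain gradient ascent}

The dynamics in Theorem~\ref{T2} depend only on the families $\cE_i$. Plain gradient ascent also depends on the statistics chosen to represent them. For this reason, the stability claim of \cite{SF} can fail even where uniqueness holds.

\begin{proposition}\label{P2}
There are two tree models with minimal sufficient statistics, strictly positive data and all weights equal to $1/2$, whose unique equilibrium is unstable under the flow $\dot\theta_i=\nabla_{\theta_i}L_i$.
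\end{proposition}

\begin{proof}
Take variables in $\{\pm1\}$ on $V=\{u,v,w_1,\ldots,w_{36}\}$. Let $G_1$ and $G_2$ be the stars with centers $u$ and $v$. Let $\pi_i$ be the sign-symmetric model on $G_i$ with correlation $1/2$ on $uv$ and $3/4$ on the other edges. Let $p_i^*$ be the one with correlation $1/2$ on all edges. Since $\frac12\cdot\frac34+\frac12\cdot\frac14=\frac12$, the profile $p^*$ solves \eqref{eq:nash}. It is the only equilibrium by Theorem~\ref{T2}. Put
\[
g_1=x^ux^v+\tfrac16\sum_lx^ux^{w_l},\qquad g_2=x^ux^v+\tfrac16\sum_lx^vx^{w_l}.
\]
Under $p_1^*$, the signs $s_0=x^ux^v$ and $s_l=x^ux^{w_l}$ are independent with mean $1/2$, and $x^vx^{w_l}=s_0s_l$. Hence $\Var g_1=\frac32$ and $\Cov(g_1,g_2)=\frac34+6\cdot\frac38+\frac38=\frac{27}8$. The symmetric statements hold under $p_2^*$.

Complete $g_i$ to a minimal sufficient statistic $(g_i,\chi_i)$ of the tree family, and use $\phi_i=(g_i,\varepsilon\chi_i)$ with $\varepsilon>0$. The Jacobian of the flow at the equilibrium has diagonal blocks $-\Cov_{p_i^*}(\phi_i,\phi_i)$ and off-diagonal blocks $\frac12\Cov_{p_j^*}(\phi_i,\phi_j)$. As $\varepsilon\to0$, it tends to a matrix with the eigenvalue $\frac{27}{16}-\frac32>0$. For small $\varepsilon$ it therefore has an eigenvalue with positive real part.
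\end{proof}

\section{Limitations and extensions}\label{sec:ext}

For strictly positive data, assumption \eqref{eq:A} is also necessary for uniqueness. The players that reach no anchor use no real data and learn only from each other. Any common strictly positive product distribution solves their equations. Treating it as additional data for the remaining players, we can complete it to an equilibrium by Theorem~\ref{T2}.

Theorem~\ref{T3} concerns classes from which the players choose their graphs freely. Coordinated choices outside the block graphs can still be safe. Suppose, for example, that the spans of $(1,\phi_i)$ are totally ordered by inclusion. Step 1 of Proposition~\ref{P1}, applied to the means of functions in the smallest span, shows that the sets $S_i$ of the corresponding players are singletons. The same argument then applies to the next span, and so on. Parts (a)--(c) of Theorem~\ref{T2} use the graph structure only through that proposition. They hence hold under \eqref{eq:A} for arbitrary nested exponential families.

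Our analysis is restricted to finite alphabets and to models on a common set of observed variables. We do not treat latent variables or the semi-supervised utilities of \cite[Sec.~III]{SF}. The rate \eqref{eq:rate} is asymptotic, and we give no finite-sample bound for Algorithm~\ref{alg}.

\section{Conclusion}

Learning by sample exchange does not have a unique outcome for arbitrary exponential families, however small the share of synthetic data. For graphical models on block graphs it does, as long as every player is linked to an anchor. The players can choose their graphs independently, and asynchronous refitting and natural gradient ascent reach the equilibrium from any starting point. No larger class of graphs has this property.

\end{document}
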